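# Online Optimization with One Bit of Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Chiang et al. (2012) bounded the regret in online convex optimization by the deviation of the loss functions, which is the sum of the squared distances between consecutive ones. We ask how much an algorithm must know about the order of the past losses to achieve such bounds. In our model, the algorithm receives its history freshly shuffled in every round and may ask yes-or-no questions about the shuffle.

With no question, a deviation of only $\ln^2T$ forces a regret of $\Omega(\sqrt T)$, already for linear losses in one dimension. The reason is that a slowly moving sequence can look exactly like an independent one to every such algorithm. With one question per round, the rates of Chiang et al. are recovered for linear losses, expert advice, general convex losses and strictly convex losses, with no extra dependence on the dimension. The question does not involve the values of the losses. It only decides whether a random subsample of the history is used or redrawn.

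**Keywords:** Online Learning, Regret, Deviation, Permutation Invariance.

## 1. Introduction

In online convex optimization, a player picks a point $\hat x_t$ from a convex set $\mathcal X\subseteq\mathbb R^N$ in each of $T$ rounds, and then pays $f_t(\hat x_t)$ for a convex function $f_t$. Its regret is the amount by which its total loss exceeds that of the best fixed point. The worst-case regret is of order $\sqrt T$ for linear losses, $\sqrt{T\ln N}$ for expert advice, and $N\ln T$ for strictly convex losses (Cesa-Bianchi and Lugosi, 2006; Hazan et al., 2007). Chiang et al. (2012) showed that $T$ can be replaced in these bounds by the deviation

$$D_r=\sum_{t=1}^T\max_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|_r^2,\qquad f_0=0,$$

with $r=\infty$ for expert advice and $r=2$ otherwise. Their algorithm gives extra weight to the latest loss. This device, now called optimism or recency bias, has been developed extensively (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015; Zhao et al., 2025; Yu and Zhao, 2026).

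Many classical algorithms, in contrast, treat the past as an unordered collection. Examples include multiplicative weights, following the regularized or perturbed leader, the universal portfolio of Cover (1991), and any batch method retrained on shuffled data. Such algorithms attain all three worst-case rates, and also the variation bound of Hazan and Kale (2008) for linear optimization. Can one of them exploit a small deviation? This is conceivable, since the points of a slowly moving path often reveal the order in which they were visited. If none can, how much of the order is needed?

Earlier negative results concern particular algorithms. Lemma 9 of Chiang et al. (2012) gives the lower bound $\Omega(\min\{D_2,\sqrt T\})$ for projected gradient descent with a fixed step size. Gofer and Mansour (2016) bound the regret of regularized leaders from below in terms of quadratic variation, and Chen and Peng (2020) give a lower bound for multiplicative weights in games. A recent preprint (arXiv:2612.28764) characterizes the gradient updates that are invariant to order, which is a structural question rather than one about regret.

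To measure knowledge of the order, we hand the algorithm its past losses as a shuffled list in each round and let it ask $b$ yes-or-no questions about the shuffle. With $\lceil\log_2T\rceil$ questions it can locate the latest loss and be optimistic in the usual way. We show that the whole gap lies between $b=0$ and $b=1$.

| Losses | Best regret with no question | Regret with one question |
|---|---|---|
| Linear or general convex | $\Theta(\sqrt T)$ once $D_2\ge\ln^2T$ | $O(\sqrt{D_2})$ |
| Expert advice | $\Theta(\sqrt{T\ln N})$ once $D_\infty\ge\ln^2T\ln N$ | $O(\sqrt{D_\infty\ln N})$ |
| $\beta$-convex | $\Theta(\frac N\beta\ln T)$ for any fixed $D_2>0$ and large $T$ | $O(\frac N\beta\ln(2+\beta\sqrt{D_2}/N))$ |

The first two bounds in the last column are optimal even when the order is known. Below the two stated thresholds on the deviation, we determine the regret with no question only up to a factor of $O(\ln T)$.

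All of our lower bounds come from one random sequence in $[0,1]$, in which each term is the randomized relative rank of the preceding term among those seen so far. A relative rank is close to the value being ranked, so the sequence moves slowly. Yet each term is exactly uniform and independent of the unordered past. The underlying property of randomized ranks is the one used in conformal prediction (Vovk et al., 2005), and our step is to feed the rank back as the next observation. Changing the paths of a process while keeping its marginals is also the idea behind lifted Markov chains (Chen et al., 1999) and fake Brownian motions (Hamza and Klebaner, 2007).

All of our upper bounds come from one meta algorithm. Like the dropout algorithm of van Erven et al. (2014), it follows the leader of a random subsample of the past. It asks whether recent rounds are overrepresented in the subsample, and redraws once if they are not. By the reflection principle, an accepted subsample is an ordinary one with a net addition of three recent losses. The algorithm is therefore optimistic without learning which losses are recent. Bhaskara et al. (2023) also obtain large gains from one binary query per round, but their query concerns the coming loss, about which our algorithm is told nothing.

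## 2. Preliminaries

Let $[n]=\{1,\dots,n\}$. We fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, namely the $L_1$-norm for expert advice and the $L_2$-norm otherwise. The feasible set $\mathcal X$ is a closed convex subset of the unit ball of this norm. The loss functions are convex and differentiable, and are fixed before the game. Write

$$\delta_t=\max_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|_*,$$

so that $f_t-f_{t-1}$ is $\delta_t$-Lipschitz and the deviation is $\sum_{t=1}^T\delta_t^2$. We set $f_s=0$ for $s\le0$ and $f_{T+1}=f_T$.

Algorithms are given $T\ge8$ and a bound $D\in(0,T]$ on the deviation, which we write as $D_2$ or $D_\infty$ when the norm is specified. Regret always means

$$\mathbb E\sum_{t=1}^Tf_t(\hat x_t)-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).$$

**Definition 1** *A $b$-bit algorithm keeps no memory between rounds. In round $t$ it receives the list $(f_{\sigma(1)},\dots,f_{\sigma(t-1)})$, where $\sigma$ is a new uniformly random permutation of $[t-1]$. It may toss coins and ask $b$ yes-or-no questions about $\sigma$, and it then plays $\hat x_t$.*

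The play of a 0-bit algorithm has a distribution that depends only on the multiset of past losses, and any measurable rule of this kind is allowed. For a given class of losses, let $\mathrm{Reg}_b$ be the minimax regret of $b$-bit algorithms over sequences with deviation at most $D$.

We use the notion of strict convexity from Chiang et al. (2012).

**Definition 2** *A function $f$ is $\beta$-convex if $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\beta\langle\nabla f(x),y-x\rangle^2$ for all $x,y\in\mathcal X$.*

The following elementary bound is proved in Appendix A.

**Proposition 3** *Following the leader is a 0-bit algorithm with regret at most $2\sqrt{TD}$.*

## 3. Meta Algorithm

The parameter of the algorithm is a continuous function $\mathcal R$ on $\mathcal X$ that is $(1/\eta)$-strongly convex with respect to $\|\cdot\|$. For a set $A$ of integers not exceeding $T+1$, let

$$F_A=\mathcal R+\sum_{s\in A}f_s,\qquad x(A)=\arg\min_{x\in\mathcal X}F_A(x),\qquad V(A)=\min_{x\in\mathcal X}F_A(x).$$

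Let $p=0.49$. A *sample* of a set keeps each element independently with probability $p$. In round $t$, call a set $A\subseteq\{s:s<t\}$ *fresh* if, for some $j\ge1$, the window $\{t-j,\dots,t-1\}$ has three more elements inside $A$ than outside it.

> **Algorithm 1** REDRAW algorithm
>
> In round $t\in[T]$:
> 1. Sample the entries of the list and the dummy rounds $s\le0$. Let $A$ be the set of rounds kept.
> 2. Ask whether $A$ is fresh.
> 3. If it is, let $\hat A=A$. Otherwise, let $\hat A$ be a new independent sample.
> 4. Play $\hat x_t=x(\hat A)$.

This is a 1-bit algorithm. Once the coins are tossed, freshness is a property of $\sigma$, and $x(\hat A)$ can be computed from the kept functions without knowing their rounds. The dummy coins matter only through the maximum of a random walk with negative drift, so one geometric random variable can replace them.

We first describe a fresh sample. Given a sample $A$ of $\{s:s<t\}$, let $\tau$ be the least $j$ such that $\{t-j,\dots,t-1\}$ has three more elements *outside* $A$ than inside it. Let $A^+$ be obtained from $A$ by reversing membership within this window. The next two lemmas are proved in Appendix B.

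**Lemma 4** *The law of $\tau$ does not depend on $t$ and has finite moments of every order. A sample is fresh with probability $q=(p/(1-p))^3$, and $A^+$ is distributed as a sample conditioned on being fresh.*

The set $A^+$ need not contain $A$. The next lemma shows that a net addition of losses close to $f$ is enough to improve the leader on $f$, up to a second-order error.

**Lemma 5** *Suppose $F_B-F_A-kf$ is $\varepsilon$-Lipschitz for some $k\ge1$, and let $d=\|x(A)-x(B)\|$. Then*

$$f(x(A))-f(x(B))\ \ge\ \frac1k\Big(\frac{d^2}\eta-\varepsilon d\Big)\ \ge\ -\frac{\eta\varepsilon^2}4 .$$

For the analysis, take one sample of all the integers and let $A_t$ be its part in $(-\infty,t]$. Define

$$\Phi_t=\frac1p\,\mathbb E\,V(A_t),\qquad \phi_t=\Phi_t-\Phi_{t-1}=\mathbb E\big[V(A_{t-1}\cup\{t\})-V(A_{t-1})\big],$$

$$G_t=\mathbb E\big[f_t(x(A_{t-1}))-f_t(x(A_{t-1}\cup\{t\}))\big],\qquad e_t=\mathbb E\Big[\tau^2(\tau+1)\sum_{i=0}^{\tau}\delta_{t+1-i}^2\Big].$$

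Here $G_t$ is the gain that would come from seeing $f_t$ in advance. Let $C=\mathbb E[\tau^2(\tau+1)^2]$, which is a large but absolute constant. For every $x^*\in\mathcal X$, the definitions give

$$\sum_{t=0}^Te_t\le CD,\qquad \Phi_0=\frac{\min\mathcal R}p,\qquad \Phi_T\le\frac{\mathcal R(x^*)}p+\sum_{t=1}^Tf_t(x^*). \tag{1}$$

Let $L_t$ be the expected loss of REDRAW in round $t$, with $L_0=0$. Our key lemma is the following.

**Lemma 6** *All the $G_t$ are nonnegative, and for $0\le t\le T$,*

$$L_t\le\phi_t+\tfrac37G_t-\tfrac12G_{t+1}+\eta e_t .$$

**Proof** Let $d_t=\|x(A_{t-1})-x(A_{t-1}\cup\{t\})\|$. Lemma 5 with $k=1$ and $\varepsilon=0$ gives

$$G_t\ge\mathbb E[d_t^2]/\eta\ge0. \tag{2}$$

Let $P=\mathbb Ef_t(x(A_{t-1}))$ and $Q=\mathbb Ef_t(x(A_{t-1}^+))$. By Lemma 4, $L_t=P-q(P-Q)$. For $t\notin A$ we have $V(A\cup\{t\})\ge V(A)+f_t(x(A\cup\{t\}))$, which implies $\phi_t\ge P-G_t$. Hence

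$$L_t\le\phi_t+G_t-q(P-Q). \tag{3}$$

To bound $P-Q$, we estimate the two-round gain $M=P-\mathbb Ef_t(x(A_{t+1}))$ in two ways.

First, add rounds $t$ and $t+1$ one at a time. Since $f_{t+1}-f_t$ is $\delta_{t+1}$-Lipschitz,

$$M=pG_t+p\,\mathbb E\big[f_t(x(A_t))-f_t(x(A_t\cup\{t+1\}))\big]\ge p\big(G_t+G_{t+1}-\delta_{t+1}\mathbb E\,d_{t+1}\big).$$

Using $\delta d\le d^2/(8\eta)+2\eta\delta^2$ and (2), we obtain

$$M\ge p\big(G_t+\tfrac78G_{t+1}-2\eta\delta_{t+1}^2\big). \tag{4}$$

Second, write $A_{t+1}=A_{t-1}\cup J$. The set $J\subseteq\{t,t+1\}$ is independent of $A_{t-1}$ and is nonempty with probability $p(2-p)$. Fix a nonempty $J$, and let $k=3-|J|\ge1$. Put $\chi_s=-1$ if $s\in A_{t-1}$ and $\chi_s=1$ otherwise. These signs sum to 3 over the reversed window, so

$$F_{A_{t-1}^+}-F_{A_{t-1}\cup J}-kf_t=\sum_{s=t-\tau}^{t-1}\chi_s(f_s-f_t)-\sum_{s\in J}(f_s-f_t).$$

This function is Lipschitz with constant $\varepsilon=\tau\sum_{i=0}^\tau\delta_{t+1-i}$, and $\mathbb E\varepsilon^2\le e_t$ by the Cauchy–Schwarz inequality. Lemma 5 gives $\mathbb Ef_t(x(A_{t-1}\cup J))\ge Q-\eta e_t/4$. The empty set contributes nothing to $M$, so

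$$M\le p(2-p)\big(P-Q+\eta e_t/4\big). \tag{5}$$

Finally, $q/(2-p)=0.587\ldots$ lies in $[4/7,1]$. Therefore (4) and (5) yield

$$q(P-Q)\ge\tfrac47G_t+\tfrac12G_{t+1}-2\eta\delta_{t+1}^2-\eta e_t/4 .$$

As $\tau\ge3$, we have $e_t\ge36\delta_{t+1}^2$. Substituting into (3) proves the lemma. ■

Sum the lemma over $0\le t\le T$. Since $\phi_0=G_0=0$, the terms involving the $G_t$ have a nonpositive total, and (1) gives the following.

**Theorem 7** *The regret of REDRAW is at most $(\max\mathcal R-\min\mathcal R)/p+C\eta D$.*

The proof works for every $p\in[0.49,1/2)$, with $C$ depending on $p$. As $p$ approaches $1/2$, the probability $1-q$ of a negative answer tends to zero. The answer can thus be given an arbitrarily small fixed entropy at the cost of a constant factor in the regret.

## 4. Meta Adversary

Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[0,1]$. Define the *rank sequence* by

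$$z_1=\xi_1,\qquad z_{t+1}=\frac{r_t-\xi_{t+1}}t,\quad\text{where } r_t=|\{s\le t:z_s\le z_t\}|.$$

Let $Z_t$ be the multiset of $z_1,\dots,z_t$.

**Lemma 8** *For every $t$, the pair $(Z_{t-1},z_t)$ has the same law as it would for independent uniform variables. Moreover, $\Pr[|z_{t+1}-z_t|>\varepsilon]\le2e^{-2t\varepsilon^2}$ for every $\varepsilon>0$.*

**Proof** The first claim is clear for $t=1$. Suppose it holds for $t$. The pair $(Z_t,r_t)$ is a function of $(Z_{t-1},z_t)$, so it also has the law it would have for independent variables. Thus $Z_t$ is distributed as the multiset of $t$ independent uniform variables. By exchangeability of those variables, $r_t$ is uniform on $[t]$ and independent of $Z_t$. Since $\xi_{t+1}$ is independent of both, $z_{t+1}$ is uniform on $[0,1]$ and independent of $Z_t$. This completes the induction.

Let $H_t$ be the empirical distribution function of $Z_t$. The elements of $Z_t$ are almost surely distinct, so $z_{t+1}$ lies between $H_t(z_t-)$ and $H_t(z_t)$. Hence

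$$|z_{t+1}-z_t|\le\sup_{z\in[0,1]}|H_t(z)-z| .$$

The right side depends only on $Z_t$. For $t$ independent uniform variables, it exceeds $\varepsilon$ with probability at most $2e^{-2t\varepsilon^2}$, by the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990). ■

The lemma converts lower bounds for independent losses into lower bounds for gradually varying ones. Consider $k$ phases of $n$ rounds each, with $kn\le T$, followed by zero losses. Phase $i$ draws its losses from a family $\{g_{i,z}:z\in[0,1]\}$ such that, for all $x,z,z'$,

$$\|\nabla g_{i,z}(x)\|_*\le\Lambda,\qquad\|\nabla g_{i,z}(x)-\nabla g_{i,z'}(x)\|_*\le\Lambda|z-z'|. \tag{6}$$

**Lemma 9** *Suppose a 0-bit algorithm has expected regret $\rho\ge4\Lambda/T^2$ when $z$ is drawn independently and uniformly in each round. Then there is a fixed sequence of this form, with deviation at most $8k\Lambda^2\ln^2T$, on which its regret is at least $\rho-4\Lambda/T^2$.*

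**Proof** Generate the parameters of each phase by an independent copy of the rank sequence instead. By Lemma 8, in every round the joint law of the current loss and the multiset of past losses is unchanged. So the expected loss of the algorithm is unchanged. The loss of the best fixed point depends only on the final multiset, whose law is also unchanged. The expected regret is therefore still $\rho$.

Apply Lemma 8 with $\varepsilon^2=(2\ln T)/t$ and take a union bound over at most $T$ steps. Except with probability $2/T^3$, every phase satisfies

$$\sum_{t<n}(z_{t+1}-z_t)^2\le2\ln T\,(1+\ln T)\le4\ln^2T .$$

The boundaries of the phases add at most $4k\Lambda^2$ to the deviation, so on this event the deviation is at most $8k\Lambda^2\ln^2T$. The regret never exceeds $2\Lambda T$, so the exceptional event contributes at most $4\Lambda/T^2$ to its expectation. Some sequence outside that event then has the required regret. ■

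## 5. Linear Loss Functions

We now identify a linear loss with its gradient. We will use the following bound for independent uniform $\xi_t$:

$$\mathbb E\Big|\sum_{t=1}^n(2\xi_t-1)\Big|\ \ge\ \frac12\,\mathbb E\Big|\sum_{t=1}^n\operatorname{sign}(2\xi_t-1)\Big|\ \ge\ \sqrt{n/8}. \tag{7}$$

The first step is Jensen's inequality conditional on the signs, and the second is Khintchine's inequality.

### 5.1. Online Linear Optimization Problem

Here $\|f_t\|_2\le1$, and we instantiate REDRAW with

- $\mathcal R(x)=\frac1{2\eta}\|x\|_2^2$ and $\eta=1/\sqrt{D_2}$.

**Theorem 10** *For every feasible set, $\mathrm{Reg}_1\le O(\sqrt{D_2})$. For the unit ball in any dimension,*

$$\Omega\Big(\sqrt{T\min\{D_2/\ln^2T,\,1\}}\Big)\le\mathrm{Reg}_0\le O\Big(\sqrt{T\min\{D_2,\,1\}}\Big).$$

**Proof** The first claim follows from Theorem 7. For the upper bound on $\mathrm{Reg}_0$, use either Proposition 3 or the regularized leader of the whole history, whose regret is $O(\sqrt T)$.

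For the lower bound, take one phase of $T$ rounds with

$$g_z(x)=a(2z-1)x(1),\qquad a=\min\{1,\sqrt{D_2/32}/\ln T\}.$$

Then (6) holds with $\Lambda=2a$, and $8\Lambda^2\ln^2T\le D_2$. On independent losses every algorithm has expected loss zero, so (7) gives $\rho\ge a\sqrt{T/8}$. Lemma 9 leaves a regret of at least $a\sqrt{T/8}-8a/T^2=\Omega(a\sqrt T)$. ■

In one dimension, the deviation constraint does not even improve the leading constant once $D_2/\ln^2T\to\infty$. Without the constraint, the minimax regret is $(1+o(1))\sqrt{2T/\pi}$ (McMahan and Abernethy, 2013). To match it, let $m=\sqrt{D_2/32}/\ln T$, and let $g_z$ be $m(2z-1)$ clipped to $[-1,1]$. This differs from $\operatorname{sign}(2z-1)$ by a variable with mean zero and variance at most $1/m$. Hence $\rho\ge(1-o(1))\sqrt{2T/\pi}-\sqrt{T/m}$, and Lemma 9 applies with $\Lambda=2m$.

### 5.2. Prediction with Expert Advice

Here $\mathcal X$ is the simplex, $N\ge2$, and $f_t\in[0,1]^N$. We choose

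- $\mathcal R(x)=\frac1\eta\sum_ix(i)\ln x(i)$ and $\eta=\sqrt{(\ln N)/D_\infty}$.

The following is proved in Appendix C.

**Theorem 11** *For expert advice, $\mathrm{Reg}_1\le O(\sqrt{D_\infty\ln N})$, while*

$$\Omega\Big(\sqrt{T\min\{D_\infty/\ln^2T,\,\ln N\}}\Big)\le\mathrm{Reg}_0\le O\Big(\sqrt{T\min\{D_\infty,\,\ln N\}}\Big).$$

Together with Proposition 3, one bit gives a regret of $O(\sqrt{D_\infty\min\{T,\ln N\}})$. Up to the logarithmic factor, removing that bit exchanges the roles of the horizon and the deviation.

## 6. General Convex Loss Functions

Section 3 did not use linearity, so the algorithm of Subsection 5.1 applies as it stands.

**Theorem 12** *For convex losses, $\mathrm{Reg}_1\le O(\sqrt{D_2})$. For 1-Lipschitz convex losses on the unit ball, $\mathrm{Reg}_0$ satisfies the bounds of Theorem 10.*

**Proof** The first claim is Theorem 7. The two 0-bit algorithms in the proof of Theorem 10 have the same guarantees for 1-Lipschitz convex losses, and the lower bound is inherited from linear losses. ■

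Chiang et al. (2012) need smoothness for this rate because their algorithm sees only gradients. Our model reveals whole functions, which is why no smoothness is needed here.

## 7. Strictly Convex Loss Functions

Suppose now that every loss is $\beta$-convex for a known $\beta>0$. We combine many copies of REDRAW by exponential weights. All the copies can share one question, since it does not depend on the regularizer. Their past losses depend on the order and are unavailable, so we weight them by their potentials instead.

Let $\mathcal C\subseteq\mathcal X$ be an $r$-net of $\mathcal X$ with $|\mathcal C|\le(1+2/r)^N$. We choose

- $r=N/(\beta\sqrt{D_2})$, $\eta=r/\sqrt{D_2}$ and $\alpha=\beta/2$;
- $\mathcal R_c(x)=\frac1{2\eta}\|x-c\|_2^2$ for each $c\in\mathcal C$, with leader $x_c(A)$ and potential $\Phi_t(c)$.

In round $t$, we obtain $\hat A$ as in Algorithm 1 and play

$$\hat x_t=\sum_{c\in\mathcal C}w_t(c)\,x_c(\hat A),\qquad w_t(c)=\frac{e^{-\alpha\Phi_{t-1}(c)}}{\sum_{c'}e^{-\alpha\Phi_{t-1}(c')}}.$$

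Each $\Phi_{t-1}(c)$ is a symmetric function of the past losses, so this is a 1-bit algorithm. It is not computationally efficient. Both results below are proved in Appendix D.

**Theorem 13** *For $\beta$-convex losses, $\mathrm{Reg}_1\le O\big(\frac N\beta\ln(2+\beta\sqrt{D_2}/N)\big)$.*

**Theorem 14** *Fix $N$, $\beta$ and $D_2>0$, and let $\mathcal X$ be the unit ball. For $\beta$-convex losses and all sufficiently large $T$, $\mathrm{Reg}_0=\Theta(\frac N\beta\ln T)$, with absolute constants.*

## Appendix A. Proof of Proposition 3 in Section 2

Let $x_t$ minimize $\sum_{s<t}f_s$, with ties broken as a function of this sum. The be-the-leader lemma (Kalai and Vempala, 2005) states that $\sum_tf_t(x_{t+1})\le\min_x\sum_tf_t(x)$. Summing by parts, the regret is at most

$$\sum_{t=1}^T\big(f_t(x_t)-f_t(x_{t+1})\big)=\sum_{t=1}^T\big((f_t-f_{t-1})(x_t)-(f_t-f_{t-1})(x_{T+1})\big)\le2\sum_{t=1}^T\delta_t\le2\sqrt{TD}.$$

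## Appendix B. Proofs in Section 3

### B.1. Proof of Lemma 4

Read the rounds $t-1,t-2,\dots$ as a walk $W_j$ from 0, which steps down at a kept round and up otherwise. Its law does not depend on $t$, and its drift is $1-2p>0$. The time $\tau$ is its first visit to $3$, and the sample is fresh exactly when the walk visits $-3$. By Hoeffding's inequality, $\Pr[\tau>j]\le\Pr[W_j<3]$ decays exponentially in $j$. Thus $\tau$ is almost surely finite and has all moments.

Reversing every step is a bijection from the finite paths that end at their first visit to $3$ onto those that end at their first visit to $-3$. It changes the probability of a path from $p^m(1-p)^{m+3}$ to $p^{m+3}(1-p)^m$, which multiplies it by $q$. The paths of the first kind have total probability 1, so those of the second kind have total probability $q$. The reversed path therefore has the law of the initial segment of a fresh sample. In both cases the remaining steps are independent of that segment and have their original law.

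### B.2. Proof of Lemma 5

Let $x=x(A)$ and $y=x(B)$. Strong convexity and optimality give

$$F_A(y)\ge F_A(x)+\frac{d^2}{2\eta},\qquad F_B(x)\ge F_B(y)+\frac{d^2}{2\eta}.$$

Adding them, we have

$$d^2/\eta\le(F_B-F_A)(x)-(F_B-F_A)(y)\le k\big(f(x)-f(y)\big)+\varepsilon d .$$

This is the first inequality. The second follows by minimizing over $d$ and using $k\ge1$.

## Appendix C. Proof of Theorem 11 in Section 5

By Pinsker's inequality, $\mathcal R$ is $(1/\eta)$-strongly convex for the $L_1$-norm. Its range is $(\ln N)/\eta$, so Theorem 7 gives the first claim. Proposition 3 and multiplicative weights give the upper bound on $\mathrm{Reg}_0$.

For the lower bound, let $D'=D_\infty/(8\ln^2T)$, and set

$$k=\min\{\lfloor\log_2N\rfloor,\lceil D'\rceil\},\qquad a=\min\{1,\sqrt{D'/k}\},\qquad n=\lfloor T/k\rfloor .$$

Then $k\le T$, $n\ge T/(2k)$ and $ka^2=\min\{\lfloor\log_2N\rfloor,D'\}$.

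Label the experts by strings in $\{0,1\}^k$ so that every string occurs. The loss $g_{i,z}$ charges an expert $az$ if the $i$th bit of its label is 0, and $a(1-z)$ otherwise. Condition (6) holds with $\Lambda=a$, and $8k\Lambda^2\ln^2T\le D_\infty$.

On independent losses, every algorithm pays $a/2$ in expectation in each of the $kn$ rounds. Some expert has the better bit in every phase, so (7) gives

$$\rho\ge\frac{ak}2\sqrt{n/8}\ge\frac a8\sqrt{kT}.$$

Lemma 9 subtracts at most $a/16$ from this, which proves the bound.

## Appendix D. Proofs in Section 7

We need two simple consequences of Definition 2.

**Proposition 15** *If $f$ is $\beta$-convex, then $\max f-\min f\le1/(4\beta)$, and $e^{-\alpha f}$ is concave for $\alpha=\beta/2$.*

**Proof** The first claim holds because $\zeta+\beta\zeta^2\ge-1/(4\beta)$ for every real $\zeta$. For the second, let $\zeta=\langle\nabla f(x),y-x\rangle$. Then $\zeta\le f(y)-f(x)\le1/(4\beta)$, so $\alpha\zeta\le1/8$. Since $e^{-u-u^2}\le1-u$ for $u\le1/2$,

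$$e^{-\alpha(f(y)-f(x))}\le e^{-\alpha\zeta-\alpha^2\zeta^2}\le1-\alpha\zeta .$$

Thus $e^{-\alpha f}$ lies below each of its tangent planes. ■

### D.1. Proof of Theorem 13

Regard $\Phi_t$, $\phi_t$ and $G_t$ as vectors indexed by $\mathcal C$. The number $e_t$ is the same for all $c$. Since $\Phi_{-1}=\Phi_0=0$, both $w_0$ and $w_1$ are uniform. Define

$$m_t(\ell)=-\frac1\alpha\ln\sum_cw_t(c)e^{-\alpha\ell(c)} .$$

This function is concave, and its gradient at $\phi_t$ is $w_{t+1}$. With $\ell(c)=f_t(x_c(\hat A))$, Proposition 15 gives

$$f_t(\hat x_t)\le m_t(\ell)\le m_t(\phi_t)+\langle w_{t+1},\ell-\phi_t\rangle .$$

The weights are deterministic. Taking expectations and applying Lemma 6 to each $c$, we get, for $0\le t\le T$,

$$\mathbb Ef_t(\hat x_t)\le m_t(\phi_t)+\big\langle w_{t+1},\tfrac37G_t-\tfrac12G_{t+1}\big\rangle+\eta e_t, \tag{8}$$

where the left side is zero for $t=0$.

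Adding $f_t$ to an objective changes its minimum by an amount between $\min f_t$ and $\max f_t$, so every $\phi_t(c)$ lies in this interval. By Proposition 15,

$$w_{t+1}(c)\le e^{\alpha/(4\beta)}w_t(c)=e^{1/8}w_t(c)\le\tfrac76w_t(c).$$

When (8) is summed over $t$, the coefficient of $G_t(c)$ for $t\in[T]$ is $\frac37w_{t+1}(c)-\frac12w_t(c)\le0$. Also $G_0=0$, and $G_{T+1}$ has a negative coefficient. All these terms can therefore be dropped.

The terms $m_t(\phi_t)$ telescope. If $c^*\in\mathcal C$ is within distance $r$ of the best fixed point $x^*$, then (1) gives

$$\sum_{t=0}^Tm_t(\phi_t)=-\frac1\alpha\ln\Big(\frac1{|\mathcal C|}\sum_ce^{-\alpha\Phi_T(c)}\Big)\le\frac{\ln|\mathcal C|}\alpha+\Phi_T(c^*)\le\frac{\ln|\mathcal C|}\alpha+\frac{r^2}{2p\eta}+\sum_{t=1}^Tf_t(x^*).$$

The regret is thus at most

$$\frac{2N}\beta\ln\Big(1+\frac2r\Big)+\frac{r^2}{2p\eta}+C\eta D_2=\frac{2N}\beta\ln\Big(1+\frac{2\beta\sqrt{D_2}}N\Big)+O\Big(\frac N\beta\Big).$$

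### D.2. Proof of Theorem 14

The exponentially weighted algorithm of Hazan et al. (2007) plays the mean of the density proportional to $\exp(-\alpha\sum_{s<t}f_s)$ on $\mathcal X$. Its regret is $O(\frac N\alpha\ln T)$ whenever every $e^{-\alpha f_t}$ is concave. It is a 0-bit algorithm, so Proposition 15 gives the upper bound.

For the lower bound we use the van Trees inequality (Gill and Levit, 1995).

**Fact 1** *Let $\theta$ have an absolutely continuous density $\lambda$ on a compact interval, vanishing at both ends. Given $\theta$, draw $j$ independent observations from a density that is smooth in $\theta$, has a fixed support, and has Fisher information at most 1. Then every estimator satisfies $\mathbb E(\hat\theta-\theta)^2\ge1/(j+\int\lambda'^2/\lambda)$.*

Take $N$ phases of $n=\lfloor T/N\rfloor$ rounds, and let

$$a=\min\Big\{1,\frac{\beta\sqrt{D_2/(2N)}}{\ln T}\Big\},\qquad h=\frac a{2\sqrt N}.$$

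For $|\theta|\le h\le1/2$, consider the density $(1+\theta y)/2$ on $[-1,1]$. It has mean $\theta/3$ and Fisher information at most $2/3$, and its quantile function $Y_\theta$ is 4-Lipschitz. Given $\theta_1,\dots,\theta_N\in[-h,h]$, define

$$g_{i,z}(x)=\frac{(a\,x(i)-Y_{\theta_i}(z))^2}{16\beta}.$$

Since $|a\,x(i)-Y_{\theta_i}(z)|\le2$, these functions are $\beta$-convex and satisfy (6) with $\Lambda=a/(2\beta)$. By the choice of $a$, we have $8N\Lambda^2\ln^2T\le D_2$.

Draw the $\theta_i$ independently from $\lambda(\theta)=h^{-1}\cos^2(\pi\theta/2h)$ on $[-h,h]$, for which $\int\lambda'^2/\lambda=\pi^2/h^2\le40N/a^2$. Draw the parameters $z$ independently and uniformly. The point $x^*$ with $x^*(i)=\theta_i/(3a)$ lies in the unit ball.

In round $j+1$ of phase $i$, the algorithm has seen $j$ observations that depend on $\theta_i$. By Fact 1, its expected excess loss over $x^*$ in that round is

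$$\frac{\mathbb E(3a\,\hat x_t(i)-\theta_i)^2}{144\beta}\ge\frac1{144\beta\,(j+40N/a^2)} .$$

Summing over all rounds, we find a fixed choice of $\theta_1,\dots,\theta_N$ for which

$$\rho\ge\frac N{144\beta}\ln\Big(1+\frac{na^2}{40N}\Big).$$

For fixed $N$, $\beta$ and $D_2$, the logarithm is $(1-o(1))\ln T$. Lemma 9 subtracts at most $2/(\beta T^2)$, which completes the proof.
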